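# A Short Proof of the Uniform Consistency of Cross-Validation for High-Dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Patil, Wei, Rinaldo, and Tibshirani (2021) showed that generalized cross-validation consistently estimates the prediction error of ridge regression when the dimension is proportional to the sample size. Their convergence is almost sure, requires only $4+\eta$ moments, and is uniform over penalties that may be zero or negative. We give a short proof of this theorem in full. At a fixed positive penalty, we show that three scalar statistics concentrate, and compare their means by looking at a single observation. Analytic continuation then supplies uniformity and the nonpositive penalties together. The proof uses no bias-variance decomposition, resolvent equivalence, or leave-two-out calculation. One further lemma gives the corresponding result for leave-one-out cross-validation.

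## 1 INTRODUCTION

How well ridge regression predicts depends on its penalty, and the best penalty depends on a distribution that the analyst does not know. Two standard ways to choose it from data are leave-one-out cross-validation (LOOCV; Allen, 1974; Stone, 1974) and generalized cross-validation (GCV; Golub et al., 1979). When features outnumber observations, the best penalty can be zero or negative (Kobak et al., 2020), so a guarantee for tuning should cover these values too.

Theorem 4.1 of Patil et al. (2021) is such a guarantee. Its proof splits both GCV and the prediction error into bias and variance parts, and matches the parts through an asymptotic equivalence of random matrices. It uses separate formulas at zero penalty, and derivative bounds to obtain uniformity.

In this paper we prove the same theorem without these steps. Our argument has three parts, followed by an extension to LOOCV.

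**1. Concentration at a positive penalty.** Deleting an observation changes the training error, the prediction error, and the GCV denominator by $O(1/n)$. Each is therefore almost surely close to its mean.

**2. Comparison of means.** A training residual equals a leave-one-out residual times one minus the leverage. The leverage has variance $O(1/n)$, so taking expectations gives the GCV formula.

**3. Continuation.** After its denominator is cleared, the error of GCV is a bounded holomorphic function of the penalty. Convergence at positive penalties thus forces locally uniform convergence on the whole range. The resulting identity also shows that the denominator stays away from zero.

**4. LOOCV.** The same continuation reduces the comparison of LOOCV with GCV to a statement about leverages at a fixed positive penalty.

## 2 RELATED WORK

**Resolvent Methods.** Hastie et al. (2022) analyzed GCV and LOOCV for isotropic features and a random signal. The ridgeless form of GCV used below is theirs. Patil et al. (2021) allowed general covariances and signals, and Shinkyu (2026) extended their decomposition to mildly misspecified models. Jacot et al. (2020) related expected training error to expected prediction error for kernel ridge regression. Wei et al. (2022) derived the accuracy of GCV from a local Marchenko–Pastur law, and Misiakiewicz and Saeed (2024) derived it from deterministic equivalents.

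Stark and Dörnemann (2026) obtain rates for positive penalties from one- and two-resolvent approximations. They also give a counterexample to an averaging lemma of Rubio and Mestre (2011), and note that its use by Patil et al. (2021) needs further justification. Our proof does not use that lemma.

**Leave-One-Out Methods.** The closest earlier arguments pass through LOOCV. Patil et al. (2022) take this route to estimate functionals of the error distribution, and they already dispense with the linear model. Rad et al. (2020) and Zou et al. (2026) bound the mean squared error of cross-validation for strongly convex problems. The latter paper uses the fact that one deletion changes the risk by $O(1/n)$, up to logarithms, which is also central here. A recent preprint (arXiv:2612.49118) proves consistency of GCV in probability by comparing it with the average leave-one-out loss, and controls that average by deleting pairs of observations.

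**Our Work.** The tools we use are standard, and the simplification comes from the quantities to which we apply them.

*Borrowed tools.* Lemma 5.1 is a familiar moment version of the Efron–Stein inequality (see Boucheron et al., 2005), used in the spirit of algorithmic stability (Bousquet and Elisseeff, 2002). The identity between expected leave-one-out loss and expected risk goes back to Luntz and Brailovsky (1969). Vitali's theorem is routine in random matrix theory (Bai and Silverstein, 2010), and LeJeune et al. (2024) use analytic continuation to reach negative penalties.

*Working with the training error.* We never need the average leave-one-out loss to concentrate. The training error is an optimal value minus a penalty term, so its stability is nearly immediate. This removes all analysis of dependence between residuals. It also gives a summable tail bound, which a variance bound of order $1/n$ does not.

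*Working at positive penalties.* Every moment estimate for ridge regression is made where the resolvents are bounded deterministically. The one result we take from random matrix theory is the limit of the smallest singular value. That limit defines the range of penalties in the theorem, and the original proof relies on it as well.

## 3 PROBLEM SETUP

The data are i.i.d. pairs $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, collected in $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$. Let $\widehat\Sigma=X^TX/n$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{L^r}$ for the $L^r$ norm of a random variable.

**Extended Ridge Regression.** For real $\lambda$, the estimate and its smoothing matrix are
$$
\widehat\beta_\lambda=(\widehat\Sigma+\lambda I_p)^+X^Ty/n,\qquad L_\lambda=X(\widehat\Sigma+\lambda I_p)^+X^T/n,
$$
where $^+$ denotes the pseudoinverse.

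**Prediction Error.** For an independent test pair $(x_0,y_0)$ with $\mathbb E[x_0x_0^T]=\Sigma$, let
$$
\mathrm{Err}(\beta)=\mathbb E(y_0-x_0^T\beta)^2=\mathbb E y_0^2-2\beta^T\mathbb E[x_0y_0]+\beta^T\Sigma\beta. \tag{1}
$$
The prediction error given the training data is $\mathrm{err}(\lambda)=\mathrm{Err}(\widehat\beta_\lambda)$.

**LOOCV and GCV.** Put
$$
T(\lambda)=\|y-X\widehat\beta_\lambda\|^2/n,\qquad d(\lambda)=1-\operatorname{tr}[L_\lambda]/n.
$$
The two estimators, with LOOCV in its usual shortcut form, are
$$
\mathrm{gcv}(\lambda)=\frac{T(\lambda)}{d(\lambda)^2},\qquad
\mathrm{loo}(\lambda)=\frac1n\sum_{i=1}^n\left(\frac{y_i-x_i^T\widehat\beta_\lambda}{1-[L_\lambda]_{ii}}\right)^2.
$$
When $L_0=I_n$, their values at zero are defined as limits.

## 4 MAIN RESULTS

### 4.1 Assumptions

All limits are taken as $n\to\infty$ with $p/n\to\gamma\in(0,\infty)$. Fix $\eta>0$.

**Assumption 1** (Response moments)**.** The moment $\mathbb E|y_i|^{4+\eta}$ is bounded uniformly in $n$.

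**Assumption 2** (Feature distribution)**.** We have $x_i=\Sigma^{1/2}z_i$ with $\Sigma$ deterministic. The entries $z_{ik}$ are i.i.d. from a fixed law with mean 0, variance 1, and a finite moment of order $4+\eta$.

**Assumption 3** (Spectrum of $\Sigma$)**.** The eigenvalues of $\Sigma$ lie in a fixed interval $[r_{\min},r_{\max}]\subset(0,\infty)$.

Set $\lambda_{\min}=-(\sqrt\gamma-1)^2r_{\min}$.

In place of Assumption 1, Patil et al. (2021) take $y_i=x_i^T\beta_0+\varepsilon_i$, with $\|\beta_0\|$ bounded and independent noise having $4+\eta$ moments. That model satisfies Assumption 1 by inequality (2) below.

### 4.2 GCV Versus Prediction Error

The following statement contains Theorem 4.1 of Patil et al. (2021).

**Theorem 4.1** (Uniform consistency of GCV)**.** *Under Assumptions 1 to 3, for every compact interval $I\subset(\lambda_{\min},\infty)$,*
$$
\sup_{\lambda\in I}|\mathrm{gcv}(\lambda)-\mathrm{err}(\lambda)|\xrightarrow{a.s.}0.
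$$
*If $\widehat\lambda$ and $\lambda^\star$ minimize $\mathrm{gcv}$ and $\mathrm{err}$ over $I$, respectively, then $\mathrm{err}(\widehat\lambda)-\mathrm{err}(\lambda^\star)\xrightarrow{a.s.}0$.*

The theorem holds however the data sets for different $n$ are coupled.

### 4.3 LOOCV Versus GCV

For the companion result, we adopt the usual convention that the $z_{ik}$ are taken from one infinite i.i.d. array. This is the setting of the eigenvalue results of Bai and Silverstein (1998) cited in the original paper.

**Theorem 4.2** (Equivalence of LOOCV and GCV)**.** *Under this convention and Assumptions 2 and 3, suppose that $\limsup\|y\|^2/n<\infty$ almost surely. Then, for every compact interval $I\subset(\lambda_{\min},\infty)$,*
$$
\sup_{\lambda\in I}|\mathrm{loo}(\lambda)-\mathrm{gcv}(\lambda)|\xrightarrow{a.s.}0.
$$

The condition on $y$ holds for an i.i.d. sequence with a finite second moment. It also holds under Assumption 1, by (3) below.

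**Corollary 4.3** (Uniform consistency of LOOCV)**.** *Under the same convention and Assumptions 1 to 3, both conclusions of Theorem 4.1 hold for $\mathrm{loo}$.*

## 5 PROOFS

Let $q=2+\eta/2$, and let $Z$ be the matrix with rows $z_i^T$. Constants $c,C>0$ may depend on a fixed $\lambda$ or $I$, but not on $n$ or $i$. We use three classical results.

* **Burkholder's inequality** (Burkholder, 1973, combined with Minkowski's inequality). For $r\ge2$, martingale differences $\xi_k$ satisfy $\|\sum_k\xi_k\|_{L^r}^2\le C_r\sum_k\|\xi_k\|_{L^r}^2$.
* **Vitali's theorem** (Titchmarsh, 1939, §5.21). Suppose that uniformly bounded holomorphic functions on a connected open set $H$ tend to zero on a set with a limit point in $H$. Then they tend to zero uniformly on compact subsets of $H$.
* **The Bai–Yin theorem** (Bai and Yin, 1993). Let $G$ be a $k\times m$ matrix of i.i.d. entries from a fixed law with mean 0, variance 1, and finite fourth moment. If $k\to\infty$ and $m/k\to\rho\in(0,1)$, the smallest eigenvalue of $G^TG/k$ tends to $(1-\sqrt\rho)^2$ in probability.

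Let $w$ be a row of $X$, or a row or column of $Z$, and let $v$ be independent of $w$. Burkholder's inequality, applied conditionally on $v$, gives
$$
\mathbb E|w^Tv|^{2q}\le C\,\mathbb E\|v\|^{2q}. \tag{2}
$$

### 5.1 GCV Versus Prediction Error

**Stability.** Let $f\in L^q$ be a statistic of $O(n)$ independent random vectors. Call $f$ *stable* if, for each $i$, there is a statistic $f_{-i}$ not involving the $i$th vector such that $\|f-f_{-i}\|_{L^q}\le C/n$.

**Lemma 5.1** (Stable statistics concentrate)**.** *If $f$ is stable, then $\|f-\mathbb Ef\|_{L^q}\le C/\sqrt n$ and $f-\mathbb Ef\xrightarrow{a.s.}0$.*

*Proof.* Let $\mathbb E_i$ denote expectation given the first $i$ vectors. Then $f-\mathbb Ef$ is the sum of the martingale differences
$$
(\mathbb E_i-\mathbb E_{i-1})f=(\mathbb E_i-\mathbb E_{i-1})(f-f_{-i}),
$$
each of $L^q$ norm at most $2C/n$. Burkholder's inequality gives the first claim. Hence $\mathbb P(|f-\mathbb Ef|>\epsilon)=O(n^{-q/2})$. This is summable because $q>2$, so the Borel–Cantelli lemma gives the second claim. ∎

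For example, $\|y\|^2/n$ is stable, so
$$
\limsup\|y\|^2/n<\infty\quad\text{almost surely.} \tag{3}
$$

**A Fixed Positive Penalty.** Fix $\lambda>0$, and write $b=\widehat\beta_\lambda$ and $R=(\widehat\Sigma+\lambda I_p)^{-1}$. Let $b_i$ and $R_i$ be the same objects computed without observation $i$, keeping the normalization $1/n$. Define
$$
e_i=y_i-x_i^Tb_i,\qquad g_i=x_i^TR_ix_i/n,\qquad h_i=1/(1+g_i)\in(0,1].
$$
The normal equations give $b-b_i=Rx_ie_i/n$. By the Sherman–Morrison formula,
$$
R_i-R=\frac{h_i}{n}R_ix_ix_i^TR_i,\qquad b-b_i=\frac{h_ie_i}{n}R_ix_i, \tag{4}
$$
and therefore
$$
y_i-x_i^Tb=h_ie_i,\qquad 1-[L_\lambda]_{ii}=h_i. \tag{5}
$$
Since $R_i^2\preceq R_i/\lambda$, we also have
$$
h_i\|R_ix_i\|^2/n\le h_ig_i/\lambda\le1/\lambda. \tag{6}
$$
Finally, comparing the ridge objective at $b_i$ and at zero gives $\lambda\|b_i\|^2\le\|y\|^2/n$. Thus $\|b_i\|$ is bounded in $L^{2q}$, and by (2) so is $e_i$.

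**Lemma 5.2** (Stability of ridge statistics)**.** *For fixed $\lambda>0$, the statistics $t=\operatorname{tr}[\Sigma R]/n$, $d$, $\mathrm{err}$, and $T$ are stable. One may take $t_{-i}=\operatorname{tr}[\Sigma R_i]/n$ and $\mathrm{err}_{-i}=\mathrm{Err}(b_i)$.*

*Proof.* By (4) and (6), every matrix $A$ satisfies
$$
|\operatorname{tr}[A(R-R_i)]|\le\|A\|/\lambda. \tag{7}
$$
This handles $t$ and $d=1-p/n+\lambda\operatorname{tr}[R]/n$.

Next let $Q(\beta)$ be either $\mathrm{Err}(\beta)$ or $\|\beta\|^2$. Both are quadratics with bounded Hessian. Both satisfy $\|\nabla Q(\beta)\|\le C(1+\|\beta\|)$, because $\|\mathbb E[x_0y_0]\|^2\le r_{\max}\mathbb Ey_0^2$. Expanding around $b_i$ and using (4) and (6) gives
$$
|Q(b)-Q(b_i)|\le\frac{|e_i|\,|x_i^TR_i\nabla Q(b_i)|+Ce_i^2}{n}.
$$
The vector $R_i\nabla Q(b_i)$ is independent of $x_i$, and its norm is bounded in $L^{2q}$. By (2) and Cauchy–Schwarz, the numerator is bounded in $L^q$. So $\mathrm{err}$ and $\|b\|^2$ are stable.

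Lastly, let $F=\min_\beta\{\|y-X\beta\|^2/n+\lambda\|\beta\|^2\}$, and let $F_{-i}$ be the minimum with the $i$th loss term removed. That term is nonnegative, and $b_i$ is a candidate in the full problem, so
$$
0\le F-F_{-i}\le e_i^2/n.
$$
Hence $F$ is stable, and so is $T=F-\lambda\|b\|^2$. ∎

**Lemma 5.3** (GCV identity at a positive penalty)**.** *For fixed $\lambda>0$, almost surely $T-d^2\,\mathrm{err}\to0$ and $\liminf d>0$.*

*Proof.* By (5), exchangeability, and Lemma 5.2,
$$
\mathbb ET=\mathbb E[h_1^2e_1^2],\qquad \mathbb Ed=\mathbb Eh_1,\qquad
\mathbb E\,\mathrm{err}=\mathbb E\,\mathrm{Err}(b_1)+O(1/n)=\mathbb Ee_1^2+O(1/n).
$$
These means are bounded. By Lemmas 5.1 and 5.2, it suffices to prove both claims with $T$, $d$, and $\mathrm{err}$ replaced by their means.

Write $g_1=z_1^TMz_1/n$, where $M=\Sigma^{1/2}R_1\Sigma^{1/2}$ is independent of $z_1$ and $\|M\|\le C$. Given $M$, the mean of $g_1$ is $t_{-1}$, and its variance is
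$$
\frac1{n^2}\Big(2\sum_{k\ne l}M_{kl}^2+(\mathbb Ez_{11}^4-1)\sum_kM_{kk}^2\Big)\le\frac Cn.
$$
Also $\operatorname{Var}(t_{-1})\le C/n$, by Lemmas 5.1 and 5.2. Since $g\mapsto1/(1+g)$ is 1-Lipschitz on $[0,\infty)$, we obtain $\operatorname{Var}(h_1)\le\operatorname{Var}(g_1)\le C/n$. Therefore
$$
\big|\mathbb E[h_1^2e_1^2]-(\mathbb Eh_1)^2\,\mathbb Ee_1^2\big|\le2\sqrt{\operatorname{Var}(h_1)\,\mathbb Ee_1^4}\to0.
$$
This is the first claim. The second follows from Jensen's inequality: $\mathbb Eh_1\ge1/(1+\mathbb Eg_1)\ge c$. ∎

**Continuation in the Penalty.** Let $S=XX^T/n$ if $\gamma\ge1$, and $S=X^TX/n$ if $\gamma<1$.

**Lemma 5.4** (Spectral gap)**.** *If $\gamma\ne1$ and $a<|\lambda_{\min}|$, then almost surely, for all large $n$, every eigenvalue of $S$ is at least $a$.*

*Proof.* Let $w_j$ be the rows of $Z$ if $\gamma<1$, and its columns if $\gamma>1$. The eigenvalues of $S$ are at least $r_{\min}\mu$, where
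$$
\mu=\min_{\|u\|=1}\frac1n\sum_j(w_j^Tu)^2.
$$
Since $\mu\ge0$, the Bai–Yin theorem gives $\liminf\mathbb E\mu\ge(1-\sqrt\gamma)^2$. Let $\mu_{-j}$ be the minimum with term $j$ removed, attained at a unit vector $u_j$ chosen independently of $w_j$. Then $0\le\mu-\mu_{-j}\le(w_j^Tu_j)^2/n$. So $\mu$ is stable by (2), and Lemma 5.1 finishes the proof. ∎

Enlarge $I$ so that it contains $[1,2]$, and also $0$ if $\gamma\neq1$. Choose $a$ and $\delta>0$ such that
$$
I\subset H=\{\lambda\in\mathbb C:\operatorname{Re}\lambda>\delta-a\},
$$
with $a=0$ if $\gamma=1$, and $0<a<|\lambda_{\min}|$ otherwise. Almost surely, the eigenvalues of $S$ are eventually at least $a$. From now on we consider only such $n$.

For $\lambda\in H$, define
$$
\begin{aligned}
\widehat\beta_\lambda&=X^T(S+\lambda I_n)^{-1}y/n, & W_\lambda&=(S+\lambda I_n)^{-1} &&\text{if }\gamma\ge1,\\
\widehat\beta_\lambda&=(S+\lambda I_p)^{-1}X^Ty/n, & W_\lambda&=I_n-X(S+\lambda I_p)^{-1}X^T/n &&\text{if }\gamma<1.
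\end{aligned}
$$
For $s\ge a$ and $\lambda\in H$, we have $|s+\lambda|\ge s-a+\delta\ge c(1+s)$. The singular value decomposition of $X$ thus shows that these functions are holomorphic on $H$, with
$$
\|W_\lambda\|\le C,\qquad\|\widehat\beta_\lambda\|\le C\|y\|/\sqrt n. \tag{8}
$$
For real $\lambda$, it also shows that $\widehat\beta_\lambda$ is the estimate of Section 3, and that $I_n-L_\lambda$ equals $\lambda W_\lambda$ in the first case and $W_\lambda$ in the second. The scalar factor cancels in GCV, so
$$
\mathrm{gcv}(\lambda)=\frac{N(\lambda)}{D(\lambda)^2},\qquad N(\lambda)=\frac{y^TW_\lambda^2y}{n},\qquad D(\lambda)=\frac{\operatorname{tr}[W_\lambda]}{n}. \tag{9}
$$
This holds at every $\lambda\in I$ with $D(\lambda)\neq0$, including $\lambda=0$.

**Lemma 5.5** (GCV identity on the whole range)**.** *Almost surely, $\sup_I|N-D^2\,\mathrm{err}|\to0$.*

*Proof.* Extend $\mathrm{err}$ to $H$ by substituting $\widehat\beta_\lambda$ in the polynomial (1). By (3) and (8), almost surely the functions $N-D^2\,\mathrm{err}$ are holomorphic and uniformly bounded on $H$ for large $n$. At positive $\lambda$, they equal $T-d^2\,\mathrm{err}$ times $\lambda^{-2}$ or $1$. By Lemma 5.3, almost surely they tend to zero at every rational point of $[1,2]$. Apply Vitali's theorem. ∎

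It remains to divide by $D^2$. This needs care when $\gamma<1$ and $\lambda<0$, since $W_\lambda$ then has eigenvalues of both signs. The identity just proved rules out cancellation in its trace.

**Lemma 5.6** (Denominator bound)**.** *Almost surely, $\liminf_n\min_I|D|>0$.*

*Proof.* Since $D$ depends only on $X$, we may choose the responses. Take them to be i.i.d. uniform signs independent of $X$. They satisfy Assumption 1.

If $\gamma\ge1$, then $D$ is positive and decreasing on $I$, so it suffices to apply Lemma 5.3 at the right endpoint.

If $\gamma<1$, then $D(0)=1-p/n$. Moreover, $N$ is the training error, which least squares minimizes, so $N(\lambda)\ge N(0)$ on $I$. For our responses, (1) and (8) give $1\le\mathrm{err}\le C$ on $I$. Applying Lemma 5.5 twice, we find that, uniformly over $\lambda\in I$,
$$
C\,D(\lambda)^2\ge N(\lambda)-o(1)\ge N(0)-o(1)\ge(1-\gamma)^2-o(1).\qquad∎
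$$

*Proof of Theorem 4.1.* Uniform convergence follows from (9) and Lemmas 5.5 and 5.6. Both curves are eventually continuous on $I$, so the minimizers exist. Since $\mathrm{gcv}(\widehat\lambda)\le\mathrm{gcv}(\lambda^\star)$,
$$
0\le\mathrm{err}(\widehat\lambda)-\mathrm{err}(\lambda^\star)\le2\sup_I|\mathrm{gcv}-\mathrm{err}|\xrightarrow{a.s.}0.\qquad∎ \tag{10}
$$

### 5.2 LOOCV Versus GCV

Here the $z_{ik}$ come from one infinite array. As before, the probabilistic work takes place at a positive penalty.

**Lemma 5.7** (Leverages are asymptotically equal)**.** *For fixed $\lambda>0$, $\max_i|h_i-d|\xrightarrow{a.s.}0$.*

*Proof.* It suffices to show that $\max_i|g_i-t_{-i}|\to0$ almost surely. Indeed, (7) then puts all the $h_i$, and hence their average $d$, within $o(1)$ of $1/(1+t)$.

Condition on $M=\Sigma^{1/2}R_i\Sigma^{1/2}$, which has bounded norm and is independent of $z_i$. We have
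$$
n(g_i-t_{-i})=2\sum_kz_{ik}\sum_{l<k}M_{kl}z_{il}+\sum_kM_{kk}(z_{ik}^2-1).
$$
The terms of the first sum are martingale differences in $k$, bounded in $L^{2q}$ by independence and (2). By Burkholder's inequality, this sum exceeds $\epsilon n$ in absolute value with probability $O(n^{-q})$.

For the second sum, fix $\kappa\in(2/q,1)$. The strong law gives $\sum_{i\le n,\,k\le p}|z_{ik}|^{2q}=O(n^2)$ almost surely. So, for large $n$, every $z_{ik}^2$ in this range equals its truncation $\xi_{ik}=z_{ik}^2\mathbf 1\{z_{ik}^2\le n^\kappa\}$. As $\mathbb E\xi_{ik}\to1$, the second sum is then
$$
\sum_kM_{kk}(\xi_{ik}-\mathbb E\xi_{ik})+o(n),
$$
uniformly in $i$. These centered terms are independent, have bounded variances, and are at most $Cn^\kappa$ in absolute value. By Bernstein's inequality, their sum exceeds $\epsilon n$ in absolute value with probability at most $2\exp(-c_\epsilon n^{1-\kappa})$.

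Both probability bounds remain summable after a union bound over $i$. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 4.2.* Lemma 5.6 and the bound on $W_\lambda$ in (8) concern only $X$, so they apply here. Choose $i_n$ to maximize $\sup_{\lambda\in I}|[W_\lambda]_{ii}-D(\lambda)|$.

The functions $[W_\lambda]_{i_ni_n}-D(\lambda)$ are holomorphic and uniformly bounded on $H$. By (5) and Lemma 5.7, almost surely they tend to zero at every rational point of $[1,2]$. Vitali's theorem gives
$$
\max_i\sup_{\lambda\in I}\big|[W_\lambda]_{ii}-D(\lambda)\big|\xrightarrow{a.s.}0.
$$
With Lemma 5.6, this yields, uniformly on $I$,
$$
|\mathrm{loo}(\lambda)-\mathrm{gcv}(\lambda)|\le\frac{\|W_\lambda y\|^2}{n}\,\max_i\left|\frac1{[W_\lambda]_{ii}^2}-\frac1{D(\lambda)^2}\right|\xrightarrow{a.s.}0.\qquad∎
$$

Corollary 4.3 follows by combining the two theorems and repeating (10).

The proof also justifies the shortcut formula throughout $I$. Deleting observation $i$ multiplies the determinant of the regularized matrix $S+\lambda\,\mathrm{Id}$ by $[W_\lambda]_{ii}$, which is eventually nonzero on $I$. The refitted residual is therefore a rational function of $\lambda$ on $I$. It agrees with the shortcut for $\lambda>0$ by (5), and hence on all of $I$.

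## 6 DISCUSSION

The proof traces the consistency of GCV to one approximate factorization,
$$
\mathbb E[h_1^2e_1^2]\approx(\mathbb Eh_1)^2\,\mathbb Ee_1^2.
$$
Stability turns this statement about means into one about the observed sample. Analyticity carries it from positive penalties to all the others.

The argument also shows where each hypothesis is used. The extra $\eta$ moments make the tail bound in Lemma 5.1 summable. The lower bound $r_{\min}$ and the Bai–Yin theorem enter only through Lemma 5.4. For $I\subset(0,\infty)$ neither is needed, since one can take $S=XX^T/n$ and $a=0$ for every $\gamma$. No bound on the largest sample eigenvalue is needed anywhere.

Our use of Vitali's theorem is qualitative, so it gives no rate of convergence. It would be interesting to know whether an equally short argument gives sharp rates at nonpositive penalties under the same moment assumptions.
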